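\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\err}{\mathcal E}
\newcommand{\edet}{\mathcal E^{\mathrm{det}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}

\title{The Price of Agreement:\\ Randomization and Polarization with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Miao show that two receivers who run the same nearly optimal finite-memory protocol on the same signals can end with opposite decisions. We ask how much of this polarization can be designed away within their class of parsimonious protocols, and we prove a lower bound for every protocol in the class. With $m$ memory states, likelihood-ratio spread $\gamma$, and a uniform prior, a protocol that removes a fraction $\eta$ of the error of the best deterministic protocol polarizes with probability at least $\eta\,\gamma^{-(m-2)/2}/m^2$. Nearly optimal protocols polarize with probability below $2\gamma^{-(m-2)/2}$. Giving up accuracy therefore reduces polarization by at most a factor of order $m^2$, as long as $\eta$ stays bounded away from zero. If each extreme likelihood ratio belongs to a single signal and $m$ is large, going further costs a fixed fraction of the memory. Finally, if $m\ge4$ and learning is valuable, receivers who approach the optimum disagree, in the limit, as often as if their evidence were independent.
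\end{abstract}

\section{Introduction}

An institution is judged by whether its decisions are correct and also by whether they are consistent. Two examiners who read the same file under the same rules are expected to return the same verdict. Limited memory puts these demands in conflict, because an examiner who cannot remember much does better by tossing coins, and two examiners toss different coins. How much disagreement does this cause? Can a designer remove most of it by accepting a few more mistakes?

These questions arise from \citet{LM}. Their receiver commits to a finite automaton in the tradition of \citet{HC70} and \citet{W}, and faces a biased sender who decides when the evidence stops. They show that he may restrict attention to \emph{parsimonious} protocols, which run until they hit one of two absorbing decision states, and that disciplining the sender costs him exactly one memory state. Their Theorem 4 adds that two copies of a protocol, fed the same signals, disagree with a probability that stays positive as the payoff approaches the optimum. The theorem gives no magnitude, and it does not cover protocols that stop short of the optimum. It thus leaves open whether polarization is a side effect of extracting the last increment of accuracy.

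Our main result shows that it is not. Let $\eta$ be the share of the best deterministic protocol's mistakes that a given parsimonious protocol avoids, both having $m$ states. Let $\gamma$ be the ratio of the largest to the smallest likelihood ratio of a signal. For a uniform prior, Theorem~\ref{thm:floor} implies
\[
\Pr(\text{disagreement})\ \ge\ \frac{\eta}{m^2}\,\gamma^{-(m-2)/2}.
\]
No other feature of the signal distribution enters. Nearly optimal protocols disagree with probability below $2\gamma^{-(m-2)/2}$, simply because they seldom err. Hence, up to a factor of order $m^2$, the most accurate protocols are also the \emph{least} polarizing of all those that get a substantial benefit from randomization. In terms of exponential rates, the designer has two undominated options. He can be as accurate as possible, or he can use a deterministic protocol and have no polarization at all.

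Two further results describe these options. Theorem~\ref{thm:limit} finds the exact limit in Liu and Miao's theorem, under their assumptions. It is the largest value compatible with the error rates: in the limit, common evidence produces no more agreement than independent evidence would. Theorem~\ref{thm:cost} prices the other option. When each extreme likelihood ratio belongs to a single signal and $m$ is large, escaping the lower bound costs a number of states proportional to $m$. Agreement is then far more expensive than incentives.

The proof of Theorem~\ref{thm:floor} writes a random protocol as a lottery over deterministic ones. With imperfect recall, such a lottery cannot in general be drawn in advance \citep{PR}, and here its weights depend on the state of nature. This dependence is the whole benefit of randomization. We show that it is limited by $\gamma^{m-2}$, so the lotteries for the two states of nature overlap. We also show that low polarization forces almost every protocol in each lottery to perform like the original. A protocol from the overlap then does well in both states of nature.

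Several ingredients are known. \citet{FR} split a randomized stationary policy into deterministic ones for a fixed transition law. We obtain explicit weights from the forest formula for absorption probabilities \citep[Chapter 6]{FW}, whose stationary version \citet{LR} applied to finite-memory estimation. We also use a discrete form of Tanaka's formula for the local time of a martingale. The new step connects the dispersion of the lottery to disagreement between two receivers.

Earlier work compares deterministic machines with unrestricted random ones. \citet{HC71} show that randomization can save arbitrarily much memory, and \citet{BOS20} bound the error exponent of deterministic tests of a coin; see \citet{BOS24} for a survey. Those results do not address machines that randomize but nearly always agree. Computer scientists call such algorithms pseudo-deterministic \citep{GG}, and \citet{GGS} prove a tight memory bound for pseudo-deterministic counting. They require agreement with constant probability on every input, whereas we measure the probability of disagreement on a random input. To our knowledge, Liu and Miao's theorem is the only previous lower bound on this probability for binary testing with finite memory.

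\section{Model}\label{sec:model}

\subsection{Basic Setup}

The state of nature is $\theta\in\{H,L\}$, with $\Pr(H)=p\in(0,1)$. Write $\underline p=\min\{p,1-p\}$ and $\kappa=(1-\underline p)/\underline p$. Given $\theta$, the signals $\mathbf s=(s_0,s_1,\dots)$ are independent draws from $\pi^\theta$ on a finite set $S$. The two distributions are distinct and have full support. Let
\[
\ell(s)=\frac{\pi^H(s)}{\pi^L(s)},\qquad \bar\ell=\max_s\ell(s),\qquad \underline\ell=\min_s\ell(s),\qquad \gamma=\bar\ell/\underline\ell .
\]
A signal is \emph{high} if $\ell(s)=\bar\ell$ and \emph{low} if $\ell(s)=\underline\ell$.

The receiver has memory states $M=\{1,\dots,m\}$, where $m\ge3$. Throughout,
\[
T=\{2,\dots,m-1\},\qquad n=|T|=m-2,\qquad \Gamma=\gamma^{n/2}.
\]
A \textbf{parsimonious protocol} $\Pi=(f,g)$ consists of a transition rule $f:M\times S\to\Delta(M)$ and an initial distribution $g\in\Delta(M)$, such that $1$ and $m$ are absorbing and every state in $T$ is transient. The receiver chooses $H$ in state $m$ and $L$ elsewhere. A sender who always wants $H$ has no reason to stop before absorption, so we let the signals run until then. From now on, ``protocol'' means parsimonious protocol. A protocol is \textbf{deterministic} if $g$ and every $f(i,s)$ are point masses.

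\subsection{Errors and Polarization}

Let $\mu^\theta(\Pi)$ be the probability of absorption in $m$ under $\theta$. The receiver's payoff is one minus his error probability
\[
\err(\Pi)=p\,(1-\mu^H(\Pi))+(1-p)\,\mu^L(\Pi).
\]
Let $\err^*_m$ be the infimum of $\err$ over $m$-state protocols, and let $\edet_m$ be its minimum over deterministic $m$-state protocols.

We use two facts from \citet[Theorem 2, Corollary 5, and Appendix C]{LM}. First,
\begin{equation}\label{eq:program}
1-\err_m^*=\max\bigl\{p\alpha+(1-p)\beta:\ \alpha,\beta\in[0,1],\ \alpha\beta\le\Gamma^2(1-\alpha)(1-\beta)\bigr\}.
\end{equation}
This gives $\err_m^*=(2\sqrt{p(1-p)}\,\Gamma-1)/(\Gamma^2-1)$ if $\Gamma^2>\kappa$, and $\err^*_m=\underline p$ otherwise. In particular,
\begin{equation}\label{eq:opt}
0<\err_m^*\le\frac1{\Gamma+1},\qquad\text{with equality if }p=\tfrac12 .
\end{equation}
Second, if $\Gamma^2>\kappa$ and $\err(\Pi^k)\to\err_m^*$, then $(\mu^H(\Pi^k),1-\mu^L(\Pi^k))$ converges to the point $(\alpha^*,\beta^*)\in(0,1)^2$ given by
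\begin{equation}\label{eq:star}
\alpha^*=\frac{\Gamma^2-\Gamma\sqrt{(1-p)/p}}{\Gamma^2-1},\qquad
\beta^*=\frac{\Gamma^2-\Gamma\sqrt{p/(1-p)}}{\Gamma^2-1}.
\end{equation}

As in their Definition 2, let $\lambda^\theta(\Pi)$ be the probability under $\theta$ that two copies of $\Pi$ end in different absorbing states when they read the same signals and randomize independently.

\begin{definition}
The \textbf{polarization} of $\Pi$ and its \textbf{gain from randomization} are
\[
\lambda(\Pi)=p\lambda^H(\Pi)+(1-p)\lambda^L(\Pi),\qquad
\eta(\Pi)=1-\frac{\err(\Pi)}{\edet_m}.
\]
\end{definition}

Let $Y(\mathbf s)$ be the probability of absorption in $m$ given the entire signal sequence. Then $\E^\theta Y=\mu^\theta$ and
\begin{equation}\label{eq:var}
\lambda^\theta=2\,\E^\theta[Y(1-Y)]=2\mu^\theta(1-\mu^\theta)-2\Var^\theta(Y).
\end{equation}
The term $2\mu^\theta(1-\mu^\theta)$ is the disagreement rate of receivers with independent evidence. It follows that
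\begin{equation}\label{eq:ceiling}
\lambda(\Pi)\le2\,\err(\Pi).
\end{equation}

\section{Examples}\label{sec:examples}

Let $p=\frac12$ and $S=\{h,l\}$, with $\pi^H(l)=\epsilon/3$ and $\pi^L(l)=3\epsilon$. Signal $l$ is a rare adverse report, and $h$ is an uneventful period. We consider the limit $\epsilon\to0$, in which $\gamma\to9$. The evidence lies in how long the silence lasts. A deterministic protocol of fixed size cannot measure this, and $\edet_m\to\frac12$ (see Appendix~\ref{app:tight}).

\begin{example}\label{ex:one}
There is one transient state. After $l$ the receiver decides $L$. After $h$ he decides $H$ with probability $\epsilon$ and otherwise waits. In the limit, $\mu^H=\frac34$ and $\mu^L=\frac14$, so $\eta=\frac12$. If $K$ periods pass before the first $l$, then $Y=1-(1-\epsilon)^K$, and \eqref{eq:var} gives $\lambda^H\to\frac3{14}$ and $\lambda^L\to\frac3{10}$.

Fixing the coin in advance produces two deterministic protocols. One follows the first signal, and so nearly always chooses $H$. The other waits for $l$, and so always chooses $L$. Both are useless. The random protocol has the same outcome as a lottery that puts weight
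\[
\frac{\epsilon}{\epsilon+(1-\epsilon)\pi^\theta(l)}
\]
on the first. It is useful only because this weight tends to $\frac34$ under $H$ and to $\frac14$ under $L$.
\end{example}

\begin{example}\label{ex:timer}
Extra memory can make the coins more predictable. Arrange $n$ transient states in a line and start at the first. After $h$, advance with probability $n\epsilon$, deciding $H$ on leaving the last state. After $l$, decide $L$. The line is a timer with mean $1/\epsilon$ and standard deviation at most $1/(\epsilon\sqrt n)$. Two copies disagree only if the first $l$ falls between their two deadlines, so $\lambda=O(n^{-1/2})$. Letting $\epsilon\to0$ and then $n\to\infty$, the error tends to $(1-e^{-1/3}+e^{-3})/2\approx0.17$.
\end{example}

In Example~\ref{ex:timer}, randomization is indispensable, and yet nearly all mistakes are shared. A large gain from randomization therefore does not make \eqref{eq:ceiling} tight. One might hope to combine timers with repeated tests until disagreement is much rarer than it is under the optimal protocols, where it is at most of order $3^{-n}$. The next section rules out any exponential improvement.

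\section{A Lower Bound on Polarization}\label{sec:floor}

\subsection{The Bound and Its Tightness}

Proofs are collected in the appendix.

\begin{theorem}\label{thm:floor}
For every $m\ge3$, every parsimonious protocol $\Pi$ with $m$ states satisfies
\begin{equation}\label{eq:floor}
\lambda(\Pi)\ \ge\ \frac{2\underline p}{n^2+1}\cdot\frac{\eta(\Pi)}{\Gamma-\Gamma^{-1}} .
\end{equation}
\end{theorem}

The theorem can also be read as a derandomization result. A protocol whose polarization is much smaller than $\underline p/(n^2\Gamma)$ can be replaced by a deterministic protocol with the \emph{same} number of states and nearly the same error, in relative terms.

Let $\Lambda_m(\eta)=\inf\{\lambda(\Pi):\eta(\Pi)\ge\eta\}$ be the least polarization compatible with a gain of $\eta$. Deterministic protocols give $\Lambda_m(0)=0$. Applying \eqref{eq:opt} and \eqref{eq:ceiling} to nearly optimal protocols gives the upper bound in the next statement.

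\begin{corollary}\label{cor:frontier}
If $0<\eta<1-\err^*_m/\edet_m$, then
\[
\frac{2\underline p\,\eta}{n^2+1}\,\gamma^{-(m-2)/2}\ \le\ \Lambda_m(\eta)\ \le\ 2\,\gamma^{-(m-2)/2}.
\]
\end{corollary}

Thus, whenever it is feasible to beat deterministic protocols by one percent, doing so entails polarization of the same exponential order as approaching the optimum.

For a uniform prior, the coefficient in \eqref{eq:floor} is $1/(n^2+1)$. The next result shows that it cannot be raised above $2$ for any $m$ and $\gamma$. It also shows that the dependence on $\eta$ cannot be better than linear.

\begin{proposition}\label{prop:tight}
Let $p=\frac12$ and fix $\gamma>1$.

\textup{(i)} For each $m\ge3$, there is a sequence of signal distributions with spread $\gamma$ and of $m$-state protocols along which
\[
\eta\to\frac{\Gamma-1}{\Gamma+1}\qquad\text{and}\qquad \limsup\frac\lambda\eta\le\frac2{\Gamma-\Gamma^{-1}} .
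\]

\textup{(ii)} Let $m\ge4$ and $\Gamma_-=\gamma^{(m-3)/2}$. For each $w\in(0,1)$, there is such a sequence along which
\[
\eta\to w\,\frac{\Gamma_--1}{\Gamma_-+1}\qquad\text{and}\qquad \limsup\frac\lambda\eta\le\frac2{\Gamma_--\Gamma_-^{-1}} .
\]
\end{proposition}

Theorem~\ref{thm:floor} rests on the two propositions below.

\subsection{From Random to Deterministic Protocols}

The first generalizes the lottery of Example~\ref{ex:one}. For a deterministic protocol $d$, let $\Pr^\theta(a\mid d)$ be the probability that it decides $a\in\{H,L\}$ under $\theta$.

\begin{proposition}\label{prop:lottery}
For every $m$-state protocol $\Pi$, there are distributions $\nu^H,\nu^L$ with common support on the deterministic $m$-state protocols, and numbers $0<r\le1\le R$ with $R=\Gamma^2r$, for which the following hold.

\textup{(i)} $\mu^\theta(\Pi)=\sum_d\nu^\theta(d)\mu^\theta(d)$ for each $\theta$.

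\textup{(ii)} For every $d$ and every decision $a$,
\[
r\,\nu^L(d){\Pr}^L(a\mid d)\ \le\ \nu^H(d){\Pr}^H(a\mid d)\ \le\ R\,\nu^L(d){\Pr}^L(a\mid d).
\]
\end{proposition}

To construct $\nu^\theta$, toss each of the protocol's coins once, which fixes a deterministic rule. Then draw one signal for each transient state, which gives that state a single outgoing arrow. Finally, condition on the arrows containing no cycle. Only $n$ signals are drawn, which explains the factor $\gamma^n=\Gamma^2$.

\subsection{From Agreement to Concentration}

The second proposition says that low polarization makes each lottery nearly riskless.

\begin{proposition}\label{prop:conc}
The distributions in Proposition~\ref{prop:lottery} can be chosen so that, for each $\theta$,
\[
\sum_d\nu^\theta(d)\,\bigl|\mu^\theta(d)-\mu^\theta(\Pi)\bigr|\ \le\ (n^2+1)\,\lambda^\theta(\Pi).
\]
\end{proposition}

The difficulty is that a protocol may toss an arbitrarily large number of coins, each with a tiny effect. Follow a receiver's conditional probability of eventually choosing $H$, given his memory state. We bound the left side by the expected total movement of this probability that is due to his own coins.

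Now take the difference between these probabilities for two receivers. It is a martingale that ends away from zero only if they disagree. Its expected total movement out of any one value is at most $\lambda^\theta$, however long the process lasts. Because memory is finite, it takes only about $n^2$ values.

\section{Implications for Behavior and Design}\label{sec:implications}

\subsection{Polarization at the Optimum}

By \eqref{eq:var}, shared evidence promotes agreement only through $\Var^\theta(Y)$. Near the optimum this variance disappears.

\begin{theorem}\label{thm:limit}
Suppose $m\ge4$ and $\gamma^{m-2}>\kappa$. There is a constant $C$, depending only on $p,\pi^H,\pi^L$, and $m$, such that every parsimonious $m$-state protocol satisfies
\[
\Var^\theta(Y)\le C\,\bigl(\err(\Pi)-\err_m^*\bigr)\qquad\text{for each }\theta .
\]
Consequently, if $\err(\Pi^k)\to\err^*_m$, then
\[
\lambda^H(\Pi^k)\to2\alpha^*(1-\alpha^*),\qquad \lambda^L(\Pi^k)\to2\beta^*(1-\beta^*).
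\]
\end{theorem}

These are the assumptions of Theorem 4 in \citet{LM}, whose conclusion is that the lower limits are positive. For a uniform prior, both limits equal $2\Gamma/(\Gamma+1)^2$. In their five-state example with symmetric binary signals of precision $q$, this is
\[
\frac{2q^3(1-q)^3}{\bigl(q^3+(1-q)^3\bigr)^2}.
\]

Given the state of nature, a nearly optimal receiver's decision is thus almost independent of the signals he actually saw. This has a useful consequence for groups. If $N$ receivers read the same signals, the share who choose $H$ has mean $\mu^\theta$ and variance $\Var^\theta(Y)+\lambda^\theta/(2N)$. Since $\alpha^*>1-\beta^*$, the share reveals $\theta$ with probability tending to one as $N$ grows and the protocol approaches the optimum.

\subsection{The Memory Cost of Agreement}

A designer who wants less polarization than Theorem~\ref{thm:floor} permits must give up the gain from randomization. The next result expresses the loss in units of memory.

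\begin{theorem}\label{thm:cost}
Fix $p,\pi^H$, and $\pi^L$, and suppose there is exactly one high signal and exactly one low signal. There is $c\in(0,1)$ such that, for all large $m$, every parsimonious $m$-state protocol with
\[
\lambda(\Pi)<\frac{\underline p}{n^2+1}\,\gamma^{-(m-2)/2}
\]
has $\err(\Pi)>\err^*_{\lfloor(1-c)m\rfloor}$.
\end{theorem}

The assumption holds for all binary signals. Incentives cost the receiver one state, whatever $m$ is \citep[Corollary 2]{LM}. Under Theorem~\ref{thm:cost}, lowering polarization from its level at the optimum by a factor of order $m^2$ costs him at least $cm$ states.

The proof combines Theorem~\ref{thm:floor} with an exponential gap between $\edet_m$ and $\err^*_m$. For binary signals in a range of parameters, that gap follows from \citet[Theorem 1]{BOS20}. We prove the qualitative version needed here and do not compute the deterministic error rate.

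\section{Discussion of Assumptions}\label{sec:discussion}

\textbf{Parsimonious Protocols.} Liu and Miao define polarization for this class and show that it suffices for maximizing the receiver's payoff. We do not claim that it remains sufficient under a constraint on polarization. That question would require a model of how one sender stops when she faces two receivers.

\textbf{Private Coins.} Receivers who share their coins never disagree, so the bounds concern private randomization. Replicability in the sense of \citet{ILPS} is the opposite experiment, with common coins and independent data.

\textbf{Equivalent Signals.} Theorems~\ref{thm:floor} and~\ref{thm:limit} allow several signals with the same likelihood ratio. Theorem~\ref{thm:cost} cannot, because a meaningless feature of the evidence acts as a shared coin. To see this, take symmetric binary signals of precision $q>\frac12$, and mark each one independently with probability $\zeta<(1-q)/q$.

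Consider a deterministic walk on $\{-k,\dots,k\}$ that starts at $0$ and is absorbed at the ends. It moves up on $h$ and down on $l$, except that it moves away from $0$ only on marked signals. Put $u=(1-q)/(\zeta q)$ and $v=q/(\zeta(1-q))$, both greater than one. By the gambler's ruin formula, the odds of a correct decision are
\[
\frac q{1-q}\cdot\frac{u-1}{u^k-1}\cdot\frac{v^k-1}{v-1}.
\]
This is of order $(q/(1-q))^{2k}$, and hence of order $\Gamma$. Full agreement then costs only a bounded number of states.

\textbf{The Polynomial Factor.} For a uniform prior, the best coefficient in \eqref{eq:floor} lies between $1/(n^2+1)$ and $2$. We do not know whether it is bounded below by an absolute constant. For fixed $\gamma$, this gap corresponds to $O(\log m)$ memory states.

\appendix
\bigskip
\begin{center}\Large\textbf{Appendix: Omitted Proofs}\end{center}

\section{Proof of Theorem~\ref{thm:floor}}

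\subsection{Preliminaries: Random Forests}\label{app:forest}

Fix $\Pi=(f,g)$. We omit $\theta$ when it is held fixed. Let $\chi_i$ be the probability of absorption in $m$ from state $i$, so that $\chi_1=0$ and $\chi_m=1$. Let $P$ be the $T\times T$ block of the transition matrix, let $B=I-P$, and let $b\in\mathbb R^T$ list the one-step probabilities of entering $m$. Transience makes $B$ invertible, and $\chi=(\chi_i)_{i\in T}$ solves $B\chi=b$.

Draw the following objects independently:
\[
d_0\sim g,\qquad d_i(s)\sim f(i,s)\quad(i\in T,\ s\in S),\qquad \sigma_i\sim\pi^\theta\quad(i\in T).
\]
The list $d=(d_0,(d_i)_{i\in T})$ specifies an initial state and a deterministic transition rule. Its law does not depend on $\theta$. Write $\omega=(d,\sigma)$, and call $(d_i,\sigma_i)$ \emph{row} $i$ of $\omega$.

Draw an arrow from each $i\in T$ to $d_i(\sigma_i)$. A state \emph{leads to} itself and to every state reached from it along arrows. We call $\omega$ a \emph{forest} if the arrows contain no cycle, counting a loop as a cycle. In a forest, each state leads to exactly one of $1$ and $m$. Let $F^\theta$ be the probability of a forest, and let $\Q^\theta$ be the law of $\omega$ conditional on being a forest.

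The next lemma is the classical forest formula. We include its short proof.

\begin{lemma}\label{lem:forest}
$F=\det B>0$, and $\chi_i=\Q(i\text{ leads to }m)$ for every $i\in M$.
\end{lemma}

\begin{proof}
Let $B_\omega$ and $b_\omega$ be the analogues of $B$ and $b$ for the chain that follows the arrows. The rows of $[B_\omega\mid b_\omega]$ are independent, and their means are the rows of $[B\mid b]$. Determinants are linear in each row, so each $n\times n$ minor of $[B\mid b]$ is the mean of the corresponding minor of $[B_\omega\mid b_\omega]$.

If the arrows contain a cycle, the rows on that cycle sum to zero, and all these minors vanish. If $\omega$ is a forest, then $I-B_\omega$ is nilpotent, so $\det B_\omega=1$. Moreover, $(B_\omega^{-1}b_\omega)_i=\one\{i\text{ leads to }m\}$. Hence $\det B=F$, which is positive because $B$ is invertible. Cramer's rule, applied to both systems, gives
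\[
\chi_i\det B=\Pr(\omega\text{ is a forest and }i\text{ leads to }m)\qquad(i\in T).
\]
The cases $i=1$ and $i=m$ are immediate.
\end{proof}

Let $A$ be the set of forests in which $d_0$ leads to $m$. Whether $\omega$ is a forest does not depend on $d_0$, so $\Q^\theta(A)=\mu^\theta(\Pi)$. The two measures have the same support, on which
\begin{equation}\label{eq:Z}
Z(\omega):=\frac{\Q^H(\omega)}{\Q^L(\omega)}=\frac{F^L}{F^H}\prod_{i\in T}\ell(\sigma_i)\in[r,R],
\qquad r:=\frac{F^L}{F^H}\,\underline\ell^{\,n},\quad R:=\frac{F^L}{F^H}\,\bar\ell^{\,n}.
\end{equation}
Here $R=\Gamma^2r$. Since $Z$ has mean one under $\Q^L$,
\begin{equation}\label{eq:rR}
\Gamma^{-2}\le r\le1\le R\le\Gamma^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lottery}}

Let $\nu^\theta$ be the law of $d$ under $\Q^\theta$. If $(d,\sigma)$ is a forest, then under $d$ every state can reach $\{1,m\}$. Full support of the signals makes $d$ a parsimonious protocol. Conditional on $d$, the measure $\Q^\theta$ is the forest measure of that protocol. Lemma~\ref{lem:forest}, applied to $d$, gives $\Q^\theta(A\mid d)=\mu^\theta(d)$.

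Averaging over $d$ proves (i). For (ii), sum the inequalities $r\Q^L(\omega)\le\Q^H(\omega)\le R\Q^L(\omega)$ over the forests with a given $d$, first inside $A$ and then outside $A$. \qed

\subsection{Proof of Proposition~\ref{prop:conc}}

Fix $\theta$ and keep the distribution $\nu$ just constructed. For $i\in T$ and a map $u:S\to M$, put
\[
\Delta_i(u)=\sum_{s\in S}\pi(s)\chi_{u(s)}-\chi_i .
\]
With expectations under the unconditioned law of $d$, define
\[
\delta_i=\E|\Delta_i(d_i)|\quad(i\in T),\qquad \delta_0=\E|\chi_{d_0}-\mu(\Pi)|.
\]
Let $G_i=\sum_{k\in T}g(k)(B^{-1})_{ki}$ be the expected number of periods that $\Pi$ spends in state $i$. The proposition follows from the next two lemmas.

\begin{lemma}\label{lem:disp}
$\sum_d\nu(d)\,|\mu(d)-\mu(\Pi)|\le\delta_0+\sum_{i\in T}G_i\delta_i$.
\end{lemma}

\begin{proof}
Let $P_d,B_d,b_d$ be the analogues of $P,B,b$ for the rule $d$. If $d$ is parsimonious, its vector $\chi(d)$ of absorption probabilities satisfies
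\[
B_d(\chi(d)-\chi)=b_d-B_d\chi=\bigl(\Delta_i(d_i)\bigr)_{i\in T}.
\]
Therefore
\begin{equation}\label{eq:diff}
|\mu(d)-\mu(\Pi)|\le|\chi_{d_0}-\mu(\Pi)|+\sum_{k,i\in T}\one\{d_0=k\}\,(B_d^{-1})_{ki}\,|\Delta_i(d_i)|.
\end{equation}
By Lemma~\ref{lem:forest}, $\nu(d)=\Pr(d)\det B_d/F$ for parsimonious $d$. Under $\nu$ the initial state still has law $g$, so the first term has mean $\delta_0$.

For the other terms, use $(\det B_d)B_d^{-1}=\adj B_d$. The adjugate is entrywise nonnegative for every $d$, parsimonious or not, because it is the limit of $\det(I-tP_d)(I-tP_d)^{-1}$ as $t\uparrow1$. Adding the non-parsimonious rules thus only increases the sum, and the $\nu$-mean of the $(k,i)$ term in \eqref{eq:diff} is at most
\[
\frac{g(k)}F\,\E\bigl[(\adj B_d)_{ki}\,|\Delta_i(d_i)|\bigr].
\]
The entry $(\adj B_d)_{ki}$ is a signed minor that omits row $i$. It is independent of $d_i$, and by linearity in the other rows its mean is $(\adj B)_{ki}=F(B^{-1})_{ki}$. The last display therefore equals $g(k)(B^{-1})_{ki}\delta_i$. Summing over $k$ and $i$ completes the proof.
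\end{proof}

\begin{lemma}\label{lem:local}
$\delta_0+\sum_{i\in T}G_i\delta_i\le(n^2+1)\lambda^\theta$.
\end{lemma}

\begin{proof}
Let $X_t$ and $X_t'$ be the memory states of two copies that read the same signals, and let $\mathcal F_t$ be their joint history through period $t$. When $X_t=i\in T$, generate the first copy's move by drawing a fresh map $U_t$ with the law of $d_i$ and setting $X_{t+1}=U_t(s_t)$. This map is independent of $s_t$ and of the second copy's coins.

The process $W_t=\chi_{X_t}-\chi_{X'_t}$ is a bounded martingale with mean zero. By symmetry, its limit $W_\infty$ equals $1$ or $-1$ with probability $\lambda^\theta/2$ each, and equals $0$ otherwise.

Fix $z\in[-1,1]$. Then $|W_t-z|$ is a submartingale. On the event $\{X_t=i,\ W_t=z\}$, we have $\E[W_{t+1}-z\mid\mathcal F_t,U_t]=\Delta_i(U_t)$. By Jensen's inequality, the conditional expected increment of the submartingale on this event is at least $\delta_i$. Summing over time gives
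\[
J(z):=\sum_{t\ge0}\sum_{i\in T}\delta_i\Pr(X_t=i,\ W_t=z)\le\E|W_\infty-z|-\E|W_0-z|.
\]
Now $\E|W_\infty-z|=|z|+\lambda^\theta(1-|z|)$ and $\E|W_0-z|\ge|z|$. Also, $\E|W_0|\ge\delta_0$, because $X_0'$ is independent of $X_0$ and $\E\chi_{X_0'}=\mu(\Pi)$. Hence
\begin{equation}\label{eq:J}
J(z)\le\lambda^\theta(1-|z|),\qquad J(0)\le\lambda^\theta-\delta_0 .
\end{equation}

Split the first copy's visits according to the second copy's state:
\[
\sum_{i\in T}G_i\delta_i=\sum_{i\in T}\sum_{j\in M}\delta_i\sum_{t\ge0}\Pr(X_t=i,\ X_t'=j).
\]
The terms with $j=i$ together contribute at most $J(0)$. Any other pair $(i,j)$ contributes at most $J(\chi_i-\chi_j)$. By \eqref{eq:J}, each of the $n(n-1)$ pairs of distinct transient states contributes at most $\lambda^\theta$. For each $i$, the pairs $(i,1)$ and $(i,m)$ together contribute at most $\lambda^\theta(1-\chi_i)+\lambda^\theta\chi_i=\lambda^\theta$. The total is at most
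\[
\lambda^\theta-\delta_0+n(n-1)\lambda^\theta+n\lambda^\theta=(n^2+1)\lambda^\theta-\delta_0 .\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

We may assume $\eta:=\eta(\Pi)>0$. All sums are over the common support of $\nu^H$ and $\nu^L$. Write $x_d=1-\mu^H(d)$ and $y_d=\mu^L(d)$ for the two error probabilities of $d$, and $x,y$ for those of $\Pi$. Put
\[
\underline\nu(d)=\min\{\nu^H(d),\nu^L(d)\},\qquad
V=\sum_d\underline\nu(d)\bigl(\err(d)-\err(\Pi)\bigr).
\]
We bound $V$ from both sides.

\medskip\noindent\textit{Lower bound.} Summing Proposition~\ref{prop:lottery}(ii) over the two decisions gives $r\le\nu^H(d)/\nu^L(d)\le R$. Together with the inequalities for the separate decisions, this yields
\begin{align*}
\nu^H(d)(x_d+y_d)&\ge r\nu^L(d)(1-y_d)+r\nu^L(d)y_d=r\nu^L(d),\\
\nu^L(d)(x_d+y_d)&\ge R^{-1}\nu^H(d)x_d+R^{-1}\nu^H(d)(1-x_d)=R^{-1}\nu^H(d).
\end{align*}
Multiplying the two lines shows that $x_d+y_d\ge\Gamma^{-1}$. Whichever measure attains the minimum at $d$, it follows that both
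\[
\underline\nu(d)(x_d+y_d)\ge\min\{r,\Gamma^{-1}\}\,\nu^L(d)
\quad\text{and}\quad
\underline\nu(d)(x_d+y_d)\ge\min\{R^{-1},\Gamma^{-1}\}\,\nu^H(d).
\]
Since $r\cdot R^{-1}=\Gamma^{-2}$, at least one of $r$ and $R^{-1}$ is no smaller than $\Gamma^{-1}$. Summing the corresponding inequality gives $\sum_d\underline\nu(d)(x_d+y_d)\ge\Gamma^{-1}$.

Each $d$ is deterministic, so $\err(\Pi)=(1-\eta)\edet_m\le(1-\eta)\err(d)$. Also $\err(d)\ge\underline p\,(x_d+y_d)$. Thus
\begin{equation}\label{eq:Vlow}
V\ge\eta\sum_d\underline\nu(d)\err(d)\ge\frac{\eta\,\underline p}{\Gamma}.
\end{equation}

\medskip\noindent\textit{Upper bound.} By \eqref{eq:rR}, the ratio $\underline\nu(d)/\nu^H(d)$ lies in $[\Gamma^{-2},1]$. By Proposition~\ref{prop:lottery}(i), $x_d-x$ has mean zero under $\nu^H$. We may therefore subtract the midpoint of this interval:
\[
\sum_d\underline\nu(d)(x_d-x)
=\sum_d\nu^H(d)\left(\frac{\underline\nu(d)}{\nu^H(d)}-\frac{1+\Gamma^{-2}}2\right)(x_d-x)
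\le\frac{1-\Gamma^{-2}}2\,(n^2+1)\lambda^H .
\]
The last step is Proposition~\ref{prop:conc}. The same argument under $\nu^L$ bounds $\sum_d\underline\nu(d)(y_d-y)$, with $\lambda^L$ in place of $\lambda^H$. Weighting by the prior gives
\begin{equation}\label{eq:Vup}
V\le\frac{1-\Gamma^{-2}}2\,(n^2+1)\,\lambda(\Pi).
\end{equation}
Inequalities \eqref{eq:Vlow} and \eqref{eq:Vup} imply \eqref{eq:floor}. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

We use rare signals, an idea due to \citet{HC71}. For $t\in(0,1)$, put $t_H=t$ and $t_L=\gamma t/(1-t+\gamma t)$. For $w\in[0,1)$, let
\[
\pi^\theta(l)=(1-w)t_\theta,\qquad \pi^\theta(h)=(1-w)(1-t_\theta),\qquad \pi^\theta(o)=w,
\]
where the uninformative signal $o$ is omitted if $w=0$. The spread is $\gamma$.

Fix $w$ and a deterministic protocol $d$. By Cramer's rule, $\mu^\theta(d)=\phi_d(t_\theta)$ for a single rational function $\phi_d$. This function is bounded on $(0,1)$, so it has a finite limit at $0$. Hence $\mu^H(d)-\mu^L(d)\to0$ as $t\to0$. There are finitely many deterministic protocols, so $\edet_m\to\frac12$.

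For a uniform prior, \eqref{eq:var} and concavity give $\lambda\le x(1-x)+y(1-y)\le2\err(1-\err)$, where $x$ and $y$ are the two error probabilities.

For (i), take $w=0$ and let $t\to0$. By \eqref{eq:opt}, we can choose protocols with $\err\to1/(\Gamma+1)$. Then $\eta\to(\Gamma-1)/(\Gamma+1)$ and $\limsup\lambda\le2\Gamma/(\Gamma+1)^2$. The ratio of these quantities is $2/(\Gamma-\Gamma^{-1})$.

For (ii), use the given $w$ and choose $(m-1)$-state protocols whose error tends to $1/(\Gamma_-+1)$. Add a new initial state, which starts the smaller protocol if the first signal is $o$ and decides $L$ otherwise. The error tends to $(1-w)/2+w/(\Gamma_-+1)$, which gives the stated limit of $\eta$. Polarization is $w$ times that of the smaller protocol, so its upper limit is at most $2w\Gamma_-/(\Gamma_-+1)^2$. \qed

\section{Proof of Theorem~\ref{thm:limit}}

Let $\varepsilon=\err(\Pi)-\err^*_m$, $\alpha=\mu^H(\Pi)$, and $\beta=1-\mu^L(\Pi)$. Constants in $O(\cdot)$ depend only on $p,\pi^H,\pi^L$, and $m$. Since $\Var(Y)\le1$, it suffices to consider small $\varepsilon$. By the convergence to \eqref{eq:star}, there is $c_0>0$ such that $\alpha,\beta\in[c_0,1-c_0]$ whenever $\varepsilon$ is small enough.

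We use the forests of Appendix~\ref{app:forest}. Let $\mathcal H$ be the set of forests whose signals are all high, $\mathcal L$ the set whose signals are all low, and $\mathcal M$ the set of remaining forests. Choose $\rho>0$ so that
\begin{equation}\label{eq:rho}
\ell(s)\le\frac{\bar\ell}{1+\rho}\ \text{ if $s$ is not high},\qquad
\ell(s)\ge(1+\rho)\underline\ell\ \text{ if $s$ is not low}.
\end{equation}

\medskip\noindent\textit{Step 1: forests in $\mathcal M$ are rare.} Put $\psi(\alpha,\beta)=\Gamma^2(1-\alpha)(1-\beta)-\alpha\beta$. For small $\varepsilon$, the point $(\alpha+\varepsilon,\beta+\varepsilon)$ lies in $(0,1)^2$, and its objective value equals the maximum in \eqref{eq:program}. Thus $\psi\le0$ there, since otherwise both coordinates could be raised. The partial derivatives of $\psi$ are at most $\Gamma^2$ in absolute value on the unit square. It follows that $\psi(\alpha,\beta)\le2\Gamma^2\varepsilon$.

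On the other hand, \eqref{eq:Z} and \eqref{eq:rho} give
\begin{align*}
1-\beta=\Q^L(A)&\ge R^{-1}\bigl(\alpha+\rho\,\Q^H(A\setminus\mathcal H)\bigr),\\
1-\alpha=\Q^H(A^c)&\ge r\bigl(\beta+\rho\,\Q^L(A^c\setminus\mathcal L)\bigr).
\end{align*}
Multiplying, we obtain
\[
\psi(\alpha,\beta)\ge\rho c_0\bigl(\Q^H(A\setminus\mathcal H)+\Q^L(A^c\setminus\mathcal L)\bigr).
\]
By \eqref{eq:rR}, the two measures differ by a factor of at most $\Gamma^2$. Both $A\setminus\mathcal H$ and $A^c\setminus\mathcal L$ therefore have probability $O(\varepsilon)$ under either measure. Fix $\theta$ for the rest of the proof. For small $\varepsilon$,
\begin{equation}\label{eq:mixed}
\Q(\mathcal M)=O(\varepsilon),\qquad \Q(\mathcal H)\ge c_0/2,\qquad \Q(\mathcal L)\ge c_0/2 .
\end{equation}

\medskip\noindent\textit{Step 2: all transient states have nearly the same $\chi_i$.} Let $\mathcal S$ be the set of forests in which some state of $T$ leads to $m$ and another leads to $1$. Take $\omega\in\mathcal S\cap\mathcal H$ and $\omega'\in\mathcal L$. Let $K\subset T$ be the set of states that lead to $m$ in $\omega$. It is nonempty and proper. Exchange the rows indexed by $K$ between $\omega$ and $\omega'$.

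Both results are forests. In the first, a state in $K$ follows the arrows of $\omega$ to $m$, and any other state follows those of $\omega'$ until it enters $K\cup\{1,m\}$. In the second, the same reasoning applies with $T\setminus K$ and the absorbing state $1$.

Both results lie in $\mathcal M$. The exchange is injective, because $K$ is the set of rows with a high signal in the first result. It also preserves the product of the two probabilities, because rows are independent before conditioning. Hence
\[
\Q(\mathcal S\cap\mathcal H)\,\Q(\mathcal L)\le\Q(\mathcal M)^2 .
\]
The same holds with $\mathcal H$ and $\mathcal L$ interchanged. By \eqref{eq:mixed} and Lemma~\ref{lem:forest},
\begin{equation}\label{eq:close}
|\chi_i-\chi_j|\le\Q(\mathcal S)=O(\varepsilon)\qquad(i,j\in T).
\end{equation}

\medskip\noindent\textit{Step 3: one-step absorption is unlikely.} This step is a quantitative form of Theorem 3(ii) in \citet{LM}. Fix $i\in T$ and a signal $s$ that is not high. Consider the event that every state of $T\setminus\{i\}$ has a high signal and leads to $1$, $i$, or $m$. It does not involve row $i$. It contains $\mathcal H$, so its unconditioned probability is at least $F\,\Q(\mathcal H)$.

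Independently, with probability $\pi(s)f(i,s)(\{1,m\})$, row $i$ has signal $s$ and an arrow into $\{1,m\}$. When both events occur, $\omega$ is a forest. It lies in $\mathcal M$ because $n\ge2$. Therefore
\[
\pi(s)\,f(i,s)(\{1,m\})\,\Q(\mathcal H)\le\Q(\mathcal M).
\]
If $s$ is high, the same argument works with $\mathcal L$. By \eqref{eq:mixed}, $f(i,s)(\{1,m\})=O(\varepsilon)$ for all $i\in T$ and $s\in S$.

\medskip\noindent\textit{Step 4: bounding the variance.} Define $v(i,s)=\sum_jf(i,s)(j)\chi_j-\chi_i$, which is zero at the absorbing states. By \eqref{eq:close} and Step 3, $\max_{i,s}|v(i,s)|=O(\varepsilon)$.

Let $X_t$ be the memory state and let
\[
N_t=\E[Y\mid s_0,\dots,s_{t-1}]=\E[\chi_{X_t}\mid s_0,\dots,s_{t-1}].
\]
This martingale starts at $\mu(\Pi)$ and converges to $Y$ in $L^2$. Since $s_t$ is independent of the past, $N_{t+1}-N_t=\E[v(X_t,s_t)\mid s_0,\dots,s_t]$. Orthogonality of the increments and two applications of Jensen's inequality give
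\[
\Var(Y)\le\sum_{t\ge0}\E\,v(X_t,s_t)^2\le\max_{i,s}|v(i,s)|\,\sum_{t\ge0}\E\bigl|\chi_{X_{t+1}}-\chi_{X_t}\bigr|.
\]
For each $i\in T$, the submartingale $|\chi_{X_t}-\chi_i|$ takes values in $[0,1]$. On $\{X_t=i\}$, its increment equals $|\chi_{X_{t+1}}-\chi_{X_t}|$. Periods spent in state $i$ thus contribute at most $1$ to the last sum, and the whole sum is at most $n$. This proves $\Var(Y)=O(\varepsilon)$. The limits follow from \eqref{eq:star} and \eqref{eq:var}. \qed

\section{Proof of Theorem~\ref{thm:cost}}

Let $h$ be the high signal and $l$ the low signal.

\begin{lemma}\label{lem:det}
There is $c'>0$ such that $\edet_m\ge e^{c'n}\,\Gamma^{-1}$ for all large $m$.
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence of values of $n$, there are deterministic protocols whose error probabilities $x=1-\mu^H$ and $y=\mu^L$ satisfy
\begin{equation}\label{eq:toogood}
x,y\le\Gamma^{-1}e^{o(n)}.
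\end{equation}
For a deterministic protocol, a forest is specified by its signals $\sigma\in S^T$ alone, and $\Q^\theta(\sigma)=\prod_i\pi^\theta(\sigma_i)/F^\theta$.

By \eqref{eq:Z}, $x\ge r(1-y)$. Hence $R=\Gamma^2r\le\Gamma e^{o(n)}$, and so $Ry\le e^{o(n)}$. Let $k(\sigma)$ count the coordinates of $\sigma$ that differ from $h$. With $\rho$ as in \eqref{eq:rho},
\[
\sum_{\sigma\in A}\Q^H(\sigma)(1+\rho)^{k(\sigma)}\le R\,\Q^L(A)=Ry\le e^{o(n)}.
\]
Since $\Q^H(A)\to1$, Markov's inequality gives $k_n=o(n)$ such that $\Q^H(A\cap\{k\le k_n\})\ge\frac12$. There are $e^{o(n)}$ vectors with $k\le k_n$, and each has $\prod_i\pi^H(\sigma_i)=\pi^H(h)^ne^{o(n)}$. Thus
\[
F^H\le\pi^H(h)^ne^{o(n)},
\]
and some forest $\sigma^+\in A$ equals $h$ in all but $o(n)$ coordinates. Symmetrically, $F^L\le\pi^L(l)^ne^{o(n)}$, and some forest $\sigma^-\notin A$ equals $l$ in all but $o(n)$ coordinates.

List $T$ in order of distance from $\{1,m\}$ along the arrows of $\sigma^+$. Let $\sigma^j$ agree with $\sigma^+$ on the first $j$ states and with $\sigma^-$ on the rest. Each $\sigma^j$ is a forest. Indeed, the first $j$ states reach $\{1,m\}$ without visiting the rest, and the rest follow $\sigma^-$ until they reach one of those states or are absorbed. Since $\sigma^0\notin A$ and $\sigma^n\in A$, there is $j$ with $\sigma^j\notin A$ and $\sigma^{j+1}\in A$.

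Put $a_H=\log(\pi^H(h)/\pi^H(l))$ and $a_L=\log(\pi^L(l)/\pi^L(h))$, so that $a_H+a_L=\log\gamma>0$. The bounds on $F^H$ and $F^L$ give
\[
x\ge\Q^H(\sigma^j)\ge e^{-a_H(n-j)-o(n)},\qquad
y\ge\Q^L(\sigma^{j+1})\ge e^{-a_Lj-o(n)}.
\]
Pass to a subsequence along which $j/n\to\tau$. Comparison with \eqref{eq:toogood} yields
\[
a_H(1-\tau)\ge\frac{a_H+a_L}2,\qquad a_L\tau\ge\frac{a_H+a_L}2 .
\]
These inequalities force $a_H,a_L>0$ and $0<\tau<1$. Their sum is $a_H(1-\tau)+a_L\tau\ge a_H+a_L$, which is then impossible.
\end{proof}

Suppose $\lambda(\Pi)$ is below the threshold in Theorem~\ref{thm:cost}. Theorem~\ref{thm:floor} gives $\eta(\Pi)<\frac12$, so for large $m$,
\[
\err(\Pi)>\tfrac12\edet_m\ge\tfrac12e^{c'n}\,\Gamma^{-1}.
\]
By \eqref{eq:opt}, $\err^*_{\lfloor(1-c)m\rfloor}\le\gamma^{(cm+1)/2}\,\Gamma^{-1}$. Any $c\in(0,1)$ with $c\log\gamma<2c'$ therefore has the required property. \qed

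\end{document}
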